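\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\begin{document}
\title{The sample complexity of MSE-optimal subset selection with full and bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner sees $b$ entries of its choice from each of a sequence of independent copies of a Gaussian $K$-vector with unknown covariance. It must find $m$ entries from which the vector can be reconstructed with mean-squared error (MSE) within $\epsilon$ of the best possible. We work under the spectral assumptions of Ghosh, Prashanth, Sen and Gopalan. For $b=K$, we show that the minimax number of rounds at confidence $1-\delta$ is $\Theta(mL/\epsilon^2+\sqrt{mKL}/\epsilon)$, where $L=m\log(eK/m)+\log(1/\delta)$. For every fixed $m$ and every $b\ge2$, it is $(K/b)^2(1/\epsilon^2+\sqrt b/\epsilon)$ up to logarithmic factors. For arbitrary $m$ and $b$, our bounds agree up to one logarithm when $\epsilon$ is small. For identifying the best pair from pairwise samples at gap $\Delta$, we raise the known lower bound from order $K^2/\Delta$ to order $K^2/\Delta^2$, and give an algorithm that attains it up to logarithmic factors.
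\end{abstract}

\section{Introduction}
A monitoring system can often keep only a few of its sensors switched on, and has to infer the other readings from their correlation with the active ones. Temperature monitoring \cite{guestrin} is a standard example. When the correlations are unknown, the choice of sensors must be learned from data, and the data may themselves come from only a few sensors at a time.

We model the readings as a centered Gaussian $K$-vector with covariance $\Sigma$. Reconstructing it from the entries in an $m$-subset $A$, with complement $A'$, incurs the mean-squared error (MSE)
\begin{equation}\label{eq:mse}
\psi(A)=\Tr\big(\Sigma_{A'A'}-\Sigma_{A'A}\Sigma_{AA}^{-1}\Sigma_{AA'}\big).
\end{equation}
Ghosh, Prashanth, Sen and Gopalan \cite{ghosh} asked how many rounds are needed to find the minimizer of $\psi$ with probability $1-\delta$. Their upper bound is for a learner that sees all $K$ entries in a round. Their lower bound is for $m=2$ and a learner that sees two entries. We let the learner see $b$ entries, for any $2\le b\le K$, and prove upper and lower bounds in this one model. In the table below, $\Delta$ is the smallest gap in MSE, $L=m\log(eK/m)+\log(1/\delta)$, and $\widetilde\Theta$ hides logarithmic factors.

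\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Problem & From \cite{ghosh} & This paper\\\hline
$b=K$, any $m$, accuracy $\epsilon$ & $O(K^2L/\epsilon^2)$, see Remark \ref{rem:compare} & $\Theta\big(mL/\epsilon^2+\sqrt{mKL}/\epsilon\big)$\\
$b=m=2$, gap $\Delta$ & $\Omega(K^2\log(1/\delta)/\Delta)$ & $\widetilde\Theta\big(K^2\log(1/\delta)/\Delta^2\big)$\\
any $b$, fixed $m$, gap $\Delta$ & none & $\widetilde\Theta\big((K/b)^2(1/\Delta^2+\sqrt b/\Delta)\big)$\\
any $b$ and $m$, $\epsilon\le\sqrt{mL/K}$ & none & $\widetilde\Theta\big((K/b)^2mL/\epsilon^2\big)$
\end{tabular}
\end{center}

We begin with estimation from full samples. The dominant error of the regression estimator of \cite{ghosh} turns out to be the same for every subset, so it cancels when subsets are compared. The error that remains has the optimal order.

With partial samples, spreading the rounds evenly over all pairs of entries is nearly optimal at high accuracy. At lower accuracy its bound can be too large by a factor of about $\sqrt{K/b}$. We therefore give a second estimator, which measures all columns of $\Sigma$ coarsely and ever smaller random sets of columns ever more precisely.

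The lower bounds hold for all adaptive algorithms and use only well-conditioned covariance matrices. The $1/\Delta^2$ terms come from instances in which the value of an entry is spread thinly over many correlations. The $1/\Delta$ terms come from correlations with random signs. One regime is left open: if $m$ grows, $b\ll K$ and $\epsilon>\sqrt{mL/K}$, our bounds can differ by a factor $\sqrt m$ in addition to logarithms.

\textit{Related work.}
The closest work is \cite{ghosh}. The case $m=1$, $b=2$ was introduced by Boda and Prashanth \cite{boda}. Their upper bound, which does not assume a bounded $\|\Sigma\|$, is of order $K^7/\Delta^2$ for equal gaps, and they asked for a lower bound involving squared gaps. Other correlation objectives under adaptive sampling appear in \cite{liu,castro}. Criterion \eqref{eq:mse} also defines principal variables \cite{mccabe}, for which Sood and Hastie \cite{sood} prove consistency in a factor-type model. For subspace learning, Gonen et al.\ \cite{gonen} show that seeing $b$ random entries costs a factor $(K/b)^2$, and that choosing the entries reduces this to about $K/b$ at high accuracy. In our problem the quadratic price persists under adaptive choice.

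Several ideas below are borrowed. A sample size of order $\sqrt K/\epsilon$ is familiar from the estimation of explained variance \cite{kong}. Our multilevel estimator adapts the layering method for frequency moments \cite{indyk}, in the recursive form of \cite{braverman}, and is akin to multilevel Monte Carlo \cite{giles}. A related norm estimation problem, with arbitrary measurement directions, is treated in \cite{maiti}. The lower bounds use change of measure \cite{kaufmann} and random-sign mixtures \cite{ingster}. To handle adaptivity we follow Acharya et al.\ \cite{acharya}, who, for discrete distributions, bound the information available for testing by the information available for learning the signs.

Section \ref{sec:prelim} fixes the model. Sections \ref{sec:full} and \ref{sec:partial} treat estimation from full and partial samples. Sections \ref{sec:ub} and \ref{sec:lb} state the upper and lower bounds. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:concl} lists open questions.

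\section{Preliminaries}\label{sec:prelim}
Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^K$. Let $1\le m<K$, and let $\A$ be the family of $m$-subsets of $[K]=\{1,\dots,K\}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. Minimizing $\psi$ is the same as maximizing the explained variance
\begin{equation}\label{eq:g}
g(A)\triangleq\Tr\Sigma-\psi(A)=\Tr\big(\Sigma_{AA}^{-1}(\Sigma^2)_{AA}\big)=\sum_{k=1}^K\Sigma_{kA}\Sigma_{AA}^{-1}\Sigma_{Ak}.
\end{equation}
Fix a maximizer $A^*$. The gap of $A$ is $\Delta(A)=g(A^*)-g(A)$, and the smallest gap is $\Delta_\Sigma=\min_{A\ne A^*}\Delta(A)$.

The following assumptions are in force throughout, with known constants $M\ge2$ and $0<\lambda\le1/4$.
\begin{assumption}\label{a1}
$\Sigma_{ii}\le1$ for all $i$.
\end{assumption}
\begin{assumption}\label{a2}
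$\|\Sigma\|\le M$, and $\Sigma_{AA}\succeq\lambda I$ for all $A\in\A$.
\end{assumption}
Theorem 1 of \cite{ghosh} assumes variances at most one, $\|\Sigma_{AA}\|,\|\Sigma_{A'A'}\|\le M_0$ and $\Sigma_{AA}\succeq M_1I$. These conditions imply ours for any $M\ge2M_0$ and $\lambda\le M_1$.

For $\delta\in(0,1)$ put
\[
L=L(\delta)\triangleq m\log(eK/m)+\log(1/\delta),\qquad\text{so that}\quad L\ge\max\Big\{m,\ \log K,\ \log\big(\tbinom Km/\delta\big)\Big\}.
\]
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $M$ and $\lambda$ in upper bounds, and are absolute in lower bounds.

\section{MSE estimation from full samples}\label{sec:full}
Let $\mathbf X\in\mathbb R^{n\times K}$ have independent rows distributed as $X$. Let $\Pi_A$ be the orthogonal projection onto the span of the columns indexed by $A$. The regression estimator of \cite{ghosh} is
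\[
\widetilde\psi(A)=\frac{\|(I-\Pi_A)\mathbf X\|_F^2}{n-m}.
\]

\begin{proposition}[\textbf{\textit{Concentration up to a common shift}}]\label{prop:full}
Let $n\ge2L$ and $Z=(\|\mathbf X\|_F^2-n\Tr\Sigma)/(n-m)$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$,
\[
\max_{A\in\A}\big|\widetilde\psi(A)-\psi(A)-Z\big|\le C_0\Big(M\sqrt{\frac{mL}n}+\frac{\sqrt{MKmL}}n\Big).
\]
\end{proposition}
\begin{proof}See Section \ref{sec:pf-full}.\end{proof}

\begin{remark}[Comparison with the earlier bound]
Proposition 2 of \cite{ghosh}, which does not use Assumption \ref{a2}, gives a uniform error of order $K\sqrt{L/n}$. Even under Assumption \ref{a2}, the shift $Z$ can be of order $\sqrt{K/n}$. Since $Z$ does not depend on $A$, the leading error in a comparison of two subsets is only of order $\sqrt{mL/n}$.
\end{remark}

\section{MSE estimation from partial samples}\label{sec:partial}
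Now suppose that a round reveals at most $b$ entries of a fresh copy of $X$, where $2\le b\le K$. Our estimators are built from one operation.

\textbf{Scans.} Let $h=\lfloor b/2\rfloor$, and let $J\subseteq[K]$ with $|J|\ge h$. Split $[K]$ into $\lceil K/h\rceil$ row blocks and $J$ into $\lceil|J|/h\rceil$ column blocks, in increasing order and with at most $h$ elements each. A \emph{scan of $J$ with depth $n$} observes the union of each row block and each column block for $n$ rounds. For $i$ in the row block and $k$ in the column block, $\widehat\Sigma_{ik}$ is the average of $X_iX_k$ over these rounds. This gives an unbiased estimate of $\Sigma_{[K]J}$ in at most $36nK|J|/b^2$ rounds.

Fix a target accuracy $\alpha\in(0,1]$. Both estimators begin with a \emph{pilot} scan of $[K]$ with depth $\lceil CmL/\alpha^2\rceil$. Let $H_A$ be the inverse of the symmetric part of the resulting $\widehat\Sigma_{AA}$ if that part is $\succeq\lambda I/2$, and let $H_A=0$ otherwise. Thus $0\preceq H_A\preceq(2/\lambda)I$ always. Two further independent scans $\widehat\Sigma^1,\widehat\Sigma^2$ of a set $J$ give the column estimates
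\begin{equation}\label{eq:fhat}
\hat f_k=\hat f_k(A)\triangleq(\widehat\Sigma^1_{Ak})^\top H_A\,\widehat\Sigma^2_{Ak},\qquad k\in J.
\end{equation}

\textbf{The uniform estimator.} Take $J=[K]$ and depth $\lceil C(mL/\alpha^2+\sqrt{mKL}/\alpha)\rceil$. Set $\hat g(A)=\sum_k\hat f_k$.

\textbf{The multilevel estimator.} The term $\sqrt{mKL}/\alpha$ pays for noise summed over all $K$ columns. To reduce it, we set small column estimates to zero and recover the lost mass from a random subsample of the columns.

Let $k_\ell=\lceil K/2^\ell\rceil$, and let $R$ be the least $\ell\ge0$ with $k_\ell\le b$. Put $J_0=[K]$, and let $J_{\ell+1}$ be a uniformly random subset of $J_\ell$ of size $k_{\ell+1}$. Set
\[
n=\Big\lceil\frac{Cm^{3/2}\log^2K}{\alpha^2}\Big\rceil,\qquad n'=\Big\lceil C\Big(\frac m{\alpha^2}+\frac{\sqrt{mb}}\alpha\Big)\Big\rceil,\qquad n_\ell=2^\ell n\ \ (\ell<R),\qquad n_R=2^Rn'.
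\]
For $0\le\ell\le R$, form $\hat f^\ell_k$ as in \eqref{eq:fhat} from two scans of $J_\ell$ with depth $n_\ell$. For $\ell<R$ put
\[
\tilde f^\ell_k=\hat f^\ell_k\,\mathbf 1\{\hat f^\ell_k>3t_\ell\},\qquad t_\ell=C_1\sqrt m\,(\log K)/n_\ell,
\]
where $C_1=C_1(M,\lambda)$ is fixed before $C$. Writing $\av_J$ for the average over $k\in J$, one run returns
\begin{equation}\label{eq:Y}
Y(A)=K\sum_{\ell<R}\big(\av_{J_\ell}\tilde f^\ell-\av_{J_{\ell+1}}\tilde f^\ell\big)+K\av_{J_R}\hat f^R .
\end{equation}
The estimate $\hat g(A)$ is the median of $2\lceil4L\rceil+1$ runs, which share the pilot and are otherwise independent. The same observations serve all $A\in\A$.

\begin{proposition}[\textbf{\textit{Concentration with partial samples}}]\label{prop:partial}
For sufficiently large constants, each estimator satisfies $\max_{A\in\A}|\hat g(A)-g(A)|\le\alpha$ with probability at least $1-\delta$. The cheaper of the two uses at most $C\,\Phi(\alpha,\delta)$ rounds, where
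\begin{equation}\label{eq:Phi}
\Phi(\alpha,\delta)\triangleq\Big(\frac Kb\Big)^2\min\bigg\{\frac{mL}{\alpha^2}+\frac{\sqrt{mKL}}\alpha,\ \ L\Big(\frac{m^{3/2}\log^3K}{\alpha^2}+\frac{\sqrt{mb}}\alpha\Big)\bigg\}.
\end{equation}
\end{proposition}
\begin{proof}See Section \ref{sec:pf-partial}.\end{proof}

\section{Best-subset identification: Upper bound}\label{sec:ub}
A learner, which may be randomized, interacts with the environment as follows.
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Subset selection with $b$ observed entries}\\[0.5ex]
\textbf{In round $t=1,2,\dots$}
\begin{enumerate}
\item Using the past, pick $S_t\subseteq[K]$ with $|S_t|\le b$.
\item Receive the entries in $S_t$ of an independent copy of $X$.
\item Either go on, or stop and return $\hat A\in\A$.
\end{enumerate}
\end{minipage}}
\end{center}
Let $\tau$ be the number of rounds used. For $\epsilon\ge0$, the learner is \emph{$(\epsilon,\delta)$-PAC} if $\Pb_\Sigma(\tau<\infty,\ \Delta(\hat A)>\epsilon)\le\delta$ for every $\Sigma$ satisfying Assumptions \ref{a1} and \ref{a2}. Exact identification, the goal in \cite{ghosh}, is the case $\epsilon=0$. We count rounds only, and make no claim about computation.

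Since our estimators handle all subsets at once, the standard device of repeatedly halving the tolerance is enough.
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Successive refinement}\\[0.5ex]
\textbf{Input:} $\epsilon\ge0$ and $\delta\in(0,1)$.\\
\textbf{In phase $j=1,2,\dots$}
\begin{enumerate}
\item On fresh samples, run the cheaper estimator of Proposition \ref{prop:partial} with $\alpha_j=2^{-j}$ and $\delta_j=\delta/(2j^2)$. Let $\hat A$ maximize $\hat g$.
\item Return $\hat A$ if $2\alpha_j\le\epsilon$, or if $\hat g(\hat A)>\hat g(A)+2\alpha_j$ for all $A\ne\hat A$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[\textbf{\textit{Upper bound}}]\label{thm:ub}
Successive refinement is $(\epsilon,\delta)$-PAC. If $\bar\Delta=\min\{1,\max\{\epsilon,\Delta_\Sigma\}\}$ is positive, then
\[
\tau\le C\,\Phi\Big(\bar\Delta,\ \frac{\delta}{\log(e/\bar\Delta)}\Big)
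\]
with probability at least $1-\delta$, and $\E\tau$ obeys the same bound.
\end{theorem}
\begin{proof}See Section \ref{sec:pf-ub}.\end{proof}

\section{Best-subset identification: Lower bound}\label{sec:lb}
\begin{theorem}[\textbf{\textit{Lower bound}}]\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $m\le cK$, $2\le b\le K$ and $\delta\le1/100$, and consider any $(\epsilon,\delta)$-PAC learner.
\begin{enumerate}
\item[(i)] If $0\le\epsilon<\Delta\le c$, there is an instance with $\Delta_\Sigma\ge\Delta$ on which, with probability at least $1/2$,
\[
\tau\ge c\bigg[\Big(\frac Kb\Big)^2\frac{m\log(1/\delta)}{\Delta^2}+\frac{\sqrt{mK\log(1/\delta)}}{\Delta}\bigg].
\]
\item[(ii)] If $0<\Delta\le c/m$ and $0\le\epsilon\le m\Delta/2$, there is an instance with $\Delta_\Sigma=\Delta$ on which, with probability at least $1/2$,
\[
\tau\ge c\bigg[\Big(\frac Kb\Big)^2\Big(\frac1{\Delta^2}+\frac{\sqrt b}\Delta\Big)+\frac{\log(K/m)}{\Delta^2}+\frac{\sqrt{K\log(K/m)}}\Delta\bigg].
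\]
\end{enumerate}
These instances have variances at most one and all eigenvalues in $[3/8,9/8]$.
\end{theorem}
\begin{proof}See Section \ref{sec:pf-lb}.\end{proof}

Let $N^*$ be the infimum of $\sup_\Sigma\E_\Sigma\tau$ over $(\epsilon,\delta)$-PAC learners, where $\Sigma$ ranges over the matrices satisfying our assumptions.

\begin{corollary}[\textbf{\textit{Minimax sample complexity}}]\label{cor}
With $c$ as in Theorem \ref{thm:lb}, let $m\le cK$, $0<\epsilon\le c/2$ and $\delta\le1/100$.
\begin{enumerate}
\item[(a)] If $b=K$, then $N^*=\Theta\big(mL/\epsilon^2+\sqrt{mKL}/\epsilon\big)$.
\item[(b)] If $\epsilon\le\sqrt{mL/K}$, then $N^*$ is within a factor $C\log(eK/m)$ of $(K/b)^2mL/\epsilon^2$. It is within a constant factor if also $\delta\le\binom Km^{-1}$.
\item[(c)] In all cases, $N^*$ is within a factor $C\sqrt m\,(\log^4K+\log(1/\delta))$ of
\[
\Big(\frac Kb\Big)^2\Big(\frac{m(m+\log(1/\delta))}{\epsilon^2}+\frac{m\sqrt b}\epsilon\Big).
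\]
\end{enumerate}
\end{corollary}
\begin{proof}
Maximizing one estimate of accuracy $\epsilon/2$ gives $N^*\le C\Phi(\epsilon,\delta)$. Apply Theorem \ref{thm:lb}(i) with $\Delta=2\epsilon$ and Theorem \ref{thm:lb}(ii) with $\Delta=2\epsilon/m$. Together they show that $N^*$ is at least a constant times
\[
\Big(\frac Kb\Big)^2\Big(\frac{m(m+\log(1/\delta))}{\epsilon^2}+\frac{m\sqrt b}\epsilon\Big)+\frac{mL}{\epsilon^2}+\frac{\sqrt{mKL}}\epsilon .
\]
Compare this with the first expression in the minimum in \eqref{eq:Phi} for (a) and (b), and with the second for (c).
\end{proof}

\begin{remark}[Exact identification]
Let $\epsilon=0$ and $\delta\le\binom Km^{-1}$, and suppose that $b=K$ or $\Delta\le\sqrt{mL/K}$. Then Theorems \ref{thm:ub} and \ref{thm:lb}(i) agree up to constants, apart from a term $\log\log(1/\Delta)$ added to $L$. For fixed $m$, the two theorems agree up to logarithmic factors for every $b$. For $m=b=2$, and with the same proviso on $L$, the complexity lies between $cK^2\log(1/\delta)/\Delta^2$ and $CK^2L\log^3(K)/\Delta^2$.
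\end{remark}

\begin{remark}[Comparison with earlier bounds]\label{rem:compare}
Theorem 1 of \cite{ghosh} states, for $b=K$, a high-probability bound of order $\Delta^{-1}\log(\binom Km\log(\Delta^{-1})/\delta)$. Fixing $K,m,\delta$ and letting $\Delta\to0$ in Theorem \ref{thm:lb}(i) shows that no algorithm has this dependence on $\Delta$. The concentration bound of \cite{ghosh} supports a sample size of order $K^2L/\Delta^2$, and this is the benchmark in our table. The lower bound of \cite{ghosh} is $K^2\log(1/(2.4\delta))/\Delta$ for $m=b=2$. Theorem \ref{thm:lb}(i) gains a factor of order $1/\Delta$ over it and covers general $m$ and $b$. For $m=1$ and $b=2$, it gives the squared dependence on the gap sought in \cite{boda}, in minimax fixed-confidence form.
\end{remark}

\section{Proofs}\label{sec:proofs}
We use the standard bounds for Gaussian quadratic forms (see \cite[Section 2.4 and Example 2.12]{blm}). If $z$ is standard Gaussian, $B$ is symmetric and $x>0$, then $z^\top Bz$ has variance $2\|B\|_F^2$, and
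\begin{equation}\label{eq:chaos}
\Pb\big(|z^\top Bz-\Tr B|>2\|B\|_F\sqrt x+2\|B\|x\big)\le2e^{-x}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:full}}\label{sec:pf-full}
Fix $A$ and write $X=U+V$ with $U=\E[X\mid X_A]$. The vector $V$ is independent of $X_A$, and the covariances $\Sigma_U,\Sigma_V$ are both $\preceq MI$. The matrix $\Sigma_U$ has rank $m$ and trace $g(A)$. The matrix $\Sigma_V$ has trace $\psi(A)\le K$, so $\|\Sigma_V\|_F^2\le MK$. Decompose $\mathbf X=\mathbf U+\mathbf V$ row by row. Since $\Pi_A\mathbf U=\mathbf U$,
\[
\|\Pi_A\mathbf X\|_F^2=\big(\|\mathbf U\|_F^2+2\langle\mathbf U,\mathbf V\rangle\big)+\|\Pi_A\mathbf V\|_F^2 .
\]
The bracket is a sum of $n$ independent copies of $\|U\|^2+2U^\top V$. This variable has mean $g(A)$, and is a Gaussian quadratic form whose matrix has squared Frobenius norm $\|\Sigma_U\|_F^2+2\Tr(\Sigma_U\Sigma_V)\le3mM^2$. Given the columns in $A$, the last term is distributed as a sum of $m$ independent copies of $\|V\|^2$.

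Apply \eqref{eq:chaos} to both terms with $x=3L\le3n/2$. Outside an event of probability $4\binom Kme^{-3L}\le\delta$, for all $A$,
\[
\|\Pi_A\mathbf X\|_F^2=ng(A)+m\psi(A)+e_A,\qquad|e_A|\le C'\big(M\sqrt{nmL}+\sqrt{MKmL}\big),
\]
with $C'$ absolute. Substituting $g=\Tr\Sigma-\psi$ gives $\widetilde\psi(A)=\psi(A)+Z-e_A/(n-m)$. Finally, $n-m\ge n/2$. \qed

\subsection{Proof of Proposition \ref{prop:partial}}\label{sec:pf-partial}
\begin{lemma}[\textbf{\textit{Error of a scan}}]\label{lem:scan}
Let $E=\widehat\Sigma-\Sigma_{[K]J}$ be the error of a scan of depth $n$, and let $0<x\le n$.
\begin{enumerate}
\item[(a)] For a fixed matrix $F$, the variable $\langle F,E\rangle$ has mean zero and variance at most $2M^2\|F\|_F^2/n$. With probability at least $1-2e^{-x}$, $|\langle F,E\rangle|\le4M\|F\|_F\sqrt{x/n}$.
\item[(b)] For fixed $A\in\A$ and $J'\subseteq J$, with probability at least $1-3K^2e^{-x}$, $\|E_{AJ'}\|_F^2\le Cm(|J'|+x)/n$.
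\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write each sample as $\Sigma^{1/2}z$. Then $\langle F,\widehat\Sigma\rangle$ is a Gaussian quadratic form whose matrix $B$ is block diagonal over the rounds. A round for row block $u$ and column block $v$ contributes a block of Frobenius norm at most $M\|F_{uv}\|_F/n$. Hence $\|B\|_F\le M\|F\|_F/\sqrt n$ and $\|B\|\le M\|F\|_F/n$, and \eqref{eq:chaos} applies.

(b) Fix $i\in A$. Write $X_k=(\Sigma_{ik}/\Sigma_{ii})X_i+\xi_k$, where $\xi$ is independent of $X_i$ and has covariance $\preceq MI$. Condition on the samples of $X_i$. For $k$ in column block $v$ this gives
\[
E_{ik}=\Sigma_{ik}(\chi_v-1)+\sqrt{\Sigma_{ii}\chi_v/n}\;\zeta_k .
\]
Here $n\chi_v$ is chi-squared with $n$ degrees of freedom, and $\zeta$ is centered Gaussian with a block-diagonal covariance $\preceq MI$. By \eqref{eq:chaos}, outside an event of probability $3Ke^{-x}$, we have $|\chi_v-1|\le4\sqrt{x/n}\le4$ for all $v$, and $\|\zeta_{J'}\|^2\le M(2|J'|+3x)$. Since $\sum_k\Sigma_{ik}^2\le M^2$, it follows that $\|E_{iJ'}\|^2\le C(|J'|+x)/n$. Take a union bound over $i\in A$ and sum.
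\end{proof}

Put $f_k=\Sigma_{kA}H_A\Sigma_{Ak}\ge0$ and $g_0(A)=\sum_kf_k=\Tr(H_AQ)$, where $Q=(\Sigma^2)_{AA}$. We always have $g_0(A)\le2mM^2/\lambda$. We show that $g_0$ is within $\alpha/2$ of $g$, and that each $\hat g$ is within $\alpha/2$ of $g_0$. Each statement will hold for all $A$ with probability at least $1-\delta/2$.

In the next two steps we apply Lemma \ref{lem:scan} with $x=6L$. For each $A$, each step uses part (a) at most twice and part (b) once. The total failure probability of a step is therefore at most $4K^2\binom Kme^{-6L}\le\delta/2$.

\textbf{The pilot.} Let $n$ be its depth, $D$ the symmetric part of $E_{AA}$, and $H=\Sigma_{AA}^{-1}$. By part (b), $\|D\|_F^2\le CmL/n$, which is at most $\lambda^2/4$ for our choice of $n$. So $H_A=(\Sigma_{AA}+D)^{-1}=H-HDH+HDH_ADH$, and
\[
g_0(A)-g(A)=-\langle HQH,E_{AA}\rangle+\Tr(DH_AD\,HQH).
\]
Since $\|HQH\|\le(M/\lambda)^2$, part (a) bounds the first term by $C\sqrt{mL/n}$. The second is at most $C\|D\|_F^2\le CmL/n$. Their sum is at most $\alpha/2$. From now on we condition on the pilot.

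\textbf{The uniform estimator.} For two scans of $J$ with errors $E^1,E^2$, and any $J'\subseteq J$,
\begin{equation}\label{eq:split}
\sum_{k\in J'}(\hat f_k-f_k)=\langle H_A\Sigma_{AJ'},E^1_{AJ'}\rangle+\langle H_A\Sigma_{AJ'}+H_AE^1_{AJ'},\,E^2_{AJ'}\rangle,\qquad\|H_A\Sigma_{AJ'}\|_F^2\le\frac2\lambda\sum_{k\in J'}f_k .
\end{equation}
Take $J'=[K]$ and let $n$ be the depth. Apply part (a) to the first term, part (b) to $E^1$, and part (a) to the second term given $E^1$. We obtain
\[
|\hat g(A)-g_0(A)|\le C\sqrt{\frac Ln}\bigg(\sqrt m+\sqrt{\frac{m(K+L)}n}\bigg)\le C\bigg(\sqrt{\frac{mL}n}+\frac{\sqrt{mKL}}n\bigg)\le\frac\alpha2 .
\]
The cost of the three scans gives the first expression in \eqref{eq:Phi}.

\textbf{The multilevel estimator.} Fix $A$ and one run. Repeat the preceding argument with $J'=\{k\}$ and $x=10\log K$, for each $\ell<R$ and $k\in J_\ell$. There are at most $K^2$ such pairs. So, outside an event of probability $4K^4e^{-x}\le1/16$,
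\begin{equation}\label{eq:col}
|\hat f^\ell_k-f_k|\le C\Big(\sqrt{\frac{f_kx}{n_\ell}}+\frac{\sqrt m\,x}{n_\ell}\Big)\le\sqrt{f_kt_\ell}+t_\ell
\end{equation}
for all of them, provided $C_1$ is large enough. We claim that \eqref{eq:col} implies
\begin{equation}\label{eq:thr}
|\tilde f^\ell_k-f_k|\le5\sqrt{f_kt_\ell}.
\end{equation}
If $f_k\le t_\ell$, then $\hat f^\ell_k\le3t_\ell$, so $\tilde f^\ell_k=0$ and the error is $f_k\le\sqrt{f_kt_\ell}$. If $f_k>t_\ell$, then $|\hat f^\ell_k-f_k|\le2\sqrt{f_kt_\ell}$. This suffices when the estimate is kept. When it is set to zero, the error is $f_k\le3t_\ell+2\sqrt{f_kt_\ell}\le5\sqrt{f_kt_\ell}$.

Let $u^\ell_k=\tilde f^\ell_k-f_k$ if \eqref{eq:thr} holds for $(\ell,k)$, and let $u^\ell_k=0$ otherwise. Define
\[
D_\ell=K\big(\av_{J_\ell}u^\ell-\av_{J_{\ell+1}}u^\ell\big)\quad(\ell<R),\qquad D_R=K\av_{J_R}(\hat f^R-f).
\]
If all estimates in \eqref{eq:Y} are replaced by $f$, the sum telescopes to $g_0(A)$. Hence $Y(A)-g_0(A)=\sum_{\ell\le R}D_\ell$ with probability at least $15/16$.

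Reveal the randomness in the order $J_0$, scans of $J_0$, $J_1$, scans of $J_1$, and so on. Then $D_0,\dots,D_R$ are martingale differences. For $\ell<R$, the variance bound for sampling without replacement and the identity $\E\av_{J_\ell}f=g_0(A)/K$ give
\[
\E D_\ell^2\le\frac{K^2}{k_{\ell+1}}\,\E\av_{J_\ell}\big[(u^\ell)^2\big]\le25\,\frac K{k_{\ell+1}}\,t_\ell\,g_0(A)\le\frac{Cm^{3/2}\log K}n .
\]
For the last level, use \eqref{eq:split} and the variance bound of Lemma \ref{lem:scan}(a). As $K/k_R\le2^R$ and $k_R\le b$,
\[
\E D_R^2\le C\Big(\frac K{k_R}\Big)^2\Big(\frac{k_R\,g_0(A)}{Kn_R}+\frac{mk_R}{n_R^2}\Big)\le C\Big(\frac m{n'}+\frac{mb}{n'^2}\Big).
\]
Since $R\le\log_2K$, our choice of $n$ and $n'$ makes $\sum_\ell\E D_\ell^2\le\alpha^2/64$. By Chebyshev's inequality, $\Pb(|Y(A)-g_0(A)|>\alpha/2)\le1/8$. By Hoeffding's inequality, the median of at least $8L$ runs errs by more than $\alpha/2$ with probability at most $e^{-2L}$. A union bound over $\A$ gives failure probability at most $\delta/2$.

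For $\ell\le R$ we have $k_\ell\ge h$ and $2^\ell k_\ell\le2K$. One run therefore costs at most $C(K/b)^2(Rn+n')$ rounds. Adding up the runs and the pilot gives the second expression in \eqref{eq:Phi}. \qed

\subsection{Proof of Theorem \ref{thm:ub}}\label{sec:pf-ub}
Call phase $j$ accurate if all its estimates are within $\alpha_j$ of the truth. All phases are accurate with probability at least $1-\sum_j\delta_j\ge1-\delta$. In an accurate phase $\Delta(\hat A)\le2\alpha_j$, and a lead of more than $2\alpha_j$ forces $\hat A=A^*$. This proves the PAC property.

Let $j_0\ge3$ be the first index with $4\alpha_{j_0}<\bar\Delta$. Every accurate phase $j\ge j_0$ stops the algorithm, because either $2\alpha_j\le\epsilon$ or $A^*$ leads by at least $\Delta_\Sigma-2\alpha_j>2\alpha_j$. Put $\Phi_j=\Phi(\alpha_j,\delta_j)$. From $L(\delta_j)\le L(\delta_{j+1})\le2L(\delta_j)$ we get $2\Phi_j\le\Phi_{j+1}\le8\Phi_j$. So the first $j_0$ phases cost at most $C\Phi_{j_0}$. The phases are independent and $\delta_j\le1/18$ for $j\ge3$, so phase $j_0+i$ is reached with probability at most $18^{-i}$. Hence $\E\tau\le C\Phi_{j_0}$ as well. The theorem follows from $\alpha_{j_0}\ge\bar\Delta/8$ and $j_0\le C\log(e/\bar\Delta)$. \qed

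\subsection{Proof of Theorem \ref{thm:lb}}\label{sec:pf-lb}
\textbf{Information bounds.} A transcript consists of the learner's random seed, its requests and its observations. If an event has probabilities $p$ and $q$ under two laws $\Pb$ and $\Pb'$, then data processing and Pinsker's inequality give
\begin{equation}\label{eq:dp}
\KL(\Pb\|\Pb')\ge\max\{p\log(1/q)-\log2,\ 2(p-q)^2\}.
\end{equation}
This is at least $\frac13\log(1/\delta)$ when $p\ge0.49$ and $q\le\delta\le1/100$.

If $\Sigma$ and $\Sigma'$ have eigenvalues in $[3/8,9/8]$, the laws of a transcript of bounded length satisfy
\begin{equation}\label{eq:chain}
\KL(\Pb_\Sigma\|\Pb_{\Sigma'})\le C\,\E_\Sigma\sum_t\|(\Sigma-\Sigma')_{S_tS_t}\|_F^2 .
\end{equation}
Indeed, by the chain rule a request $S$ contributes $\frac12\sum_i(\mu_i-\log(1+\mu_i))\le\frac32\sum_i\mu_i^2$. Here the $\mu_i\ge-2/3$ are the eigenvalues of $(\Sigma'_{SS})^{-1/2}(\Sigma-\Sigma')_{SS}(\Sigma'_{SS})^{-1/2}$.

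For a perturbation with random signs, the divergence is of fourth order in its size.

\begin{lemma}[\textbf{\textit{Random signs under adaptive sampling}}]\label{lem:mix}
Suppose that under $\Sigma_0$ the entries in $V\subset[K]$ are independent of the others. Let $T\subseteq V$ and $\Y\subseteq[K]\setminus V$ have sizes $r$ and $d$. For $s\in\{\pm1\}^{T\times\Y}$, obtain $\Sigma_s$ by placing $\eta s_{ik}$ at positions $(i,k)$ and $(k,i)$, where $\eta^2rd\le1/32$. Suppose that $\Sigma_0$ and all $\Sigma_s$ have eigenvalues in $[3/8,9/8]$. Consider a learner that runs for a bounded number of rounds, and whose requests meet $T$ in at most $P$ of them. If $\bar\Pb$ is the law of its transcript for uniformly random $s$, then
\[
\KL(\bar\Pb\|\Pb_{\Sigma_0})\le C\eta^4rb\,P(P+r).
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the uniform law of $s$. Fix a request $S$, and let $p_s$ and $p_0$ be the densities of $X_S$. We first show that, for every law $\nu$ of $s$,
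\begin{equation}\label{eq:onestep}
\KL\big(\E_\nu p_s\,\|\,p_0\big)\le C\eta^2\KL(\nu\|\pi)+C\eta^4r^2b .
\end{equation}
We may assume that $S$ meets both $T$ and $\Y$. Let $\Lambda_1$ and $\Lambda_2$ be the restrictions of $\Sigma_0$ to $S\cap V$ and $S\setminus V$, and put $B_s=\Lambda_1^{-1/2}(\Sigma_s)_{S\cap V,S\setminus V}\Lambda_2^{-1/2}$. This extends linearly to real $s$, with
\[
\|B_s\|_F^2\le8\eta^2\sum_{i,k\in S}s_{ik}^2 .
\]
For sign matrices, $\|B_s\|_F^2\le\min\{8\eta^2rb,\,1/4\}$.

After whitening, $p_s$ has covariance $I+D_s$, where $D_s=\left(\begin{smallmatrix}0&B_s\\B_s^\top&0\end{smallmatrix}\right)$. With $\Xi=B_sB_{s'}^\top$, a Gaussian integral gives
\[
\int\frac{p_sp_{s'}}{p_0}=\det(I-D_sD_{s'})^{-1/2}=\det(I-\Xi)^{-1}.
\]
Both $|\Tr\Xi|$ and $\|\Xi\|_F$ are at most $1/4$. The power series of the logarithm gives $-\log\det(I-\Xi)\le\Tr\Xi+\|\Xi\|_F^2$. Using $e^y\le1+y+y^2$ for $y\le1$, and bounding $\KL$ by the $\chi^2$-divergence, we get
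\begin{equation}\label{eq:chi}
\KL\big(\E_\nu p_s\,\|\,p_0\big)\le\E_{\nu\otimes\nu}\Big[\Tr\Xi+2\big((\Tr\Xi)^2+\|\Xi\|_F^2\big)\Big].
\end{equation}
We bound both parts with the variational inequality $\E_\nu\phi\le\KL(\nu\|\pi)+\log\E_\pi e^\phi$, viewing $s$ as a vector.

For $\bar s=\E_\nu s$, the choice $\phi(s)=\langle\bar s,s\rangle$ yields $\|\bar s\|^2\le2\KL(\nu\|\pi)$. Hence $\E_{\nu\otimes\nu}\Tr\Xi=\|B_{\bar s}\|_F^2\le16\eta^2\KL(\nu\|\pi)$.

Next fix $s'$, and write $(\Tr\Xi)^2+\|\Xi\|_F^2=s^\top Gs$. This form is at most $2\|B_s\|_F^2\|B_{s'}\|_F^2$, so $0\preceq G\preceq\rho I$ with $\rho=4\eta^2$. We also have $\E_\pi(\Tr\Xi)^2\le8\eta^2\|B_{s'}\|_F^2$ and $\E_\pi B_s^\top B_s\preceq8\eta^2rI$. Therefore $\Tr G=\E_\pi s^\top Gs\le128\eta^4r^2b$. For a standard Gaussian $z$,
\[
\E_\pi e^{s^\top Gs/(4\rho)}=\E_z\E_\pi e^{\langle s,(G/2\rho)^{1/2}z\rangle}\le\E_ze^{z^\top Gz/(4\rho)}=\det\big(I-G/(2\rho)\big)^{-1/2}\le e^{\Tr G/(2\rho)} .
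\]
Thus $\E_\nu s^\top Gs\le4\rho\KL(\nu\|\pi)+2\Tr G$. Substituting both bounds in \eqref{eq:chi} proves \eqref{eq:onestep}.

By the chain rule, $\KL(\bar\Pb\|\Pb_{\Sigma_0})$ is the expected sum over the rounds of the left side of \eqref{eq:onestep}, with $\nu$ the current posterior of $s$. Rounds that miss $T$ contribute nothing. For $j\le P$, let $\nu_j$ be the posterior just before the $j$th round that meets $T$, or the final posterior if there is no such round. Then $\E\KL(\nu_j\|\pi)$ is the mutual information between $s$ and a part of the transcript. It is thus at most the mutual information with the whole transcript, which is at most $\E_\pi\KL(\Pb_{\Sigma_s}\|\Pb_{\Sigma_0})\le C\eta^2rbP$ by \eqref{eq:chain}. Summing \eqref{eq:onestep} over $j\le P$ finishes the proof.
\end{proof}

\textbf{The instances.} We divide the coordinates into at least $m$ \emph{candidates} and the remaining \emph{targets}. In this order, take
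\begin{equation}\label{eq:inst}
\Sigma=\begin{pmatrix}\Gamma&\Theta\\\Theta^\top&\frac12I\end{pmatrix},\qquad\|\Gamma-I\|\le\frac1{16},\quad\|\Theta\|\le\frac1{16},\quad\Gamma_{ii}\le1 .
\end{equation}
The eigenvalues of $\Sigma$ lie in $[3/8,9/8]$. We use \eqref{eq:g} to define $g$ on sets of any size. For a set $B$ of candidates,
\begin{equation}\label{eq:gB}
g(B)=\Tr\big(\Gamma_{BB}^{-1}(\Gamma^2+\Theta\Theta^\top)_{BB}\big),
\end{equation}
and this is additive over the blocks of a block-diagonal $\Gamma$.

\begin{lemma}\label{lem:target}
Under \eqref{eq:inst}, every $A\in\A$ that contains a target has $\Delta(A)>1/5$.
\end{lemma}
\begin{proof}
Let $B\subset[K]$, and let $\Omega$ be the conditional covariance of the other entries given $X_B$. For $j\notin B$ we have $g(B\cup\{j\})-g(B)=\sum_k\Omega_{kj}^2/\Omega_{jj}$. The matrix $\Sigma$ is within $1/8$ of $\mathrm{diag}(I,\frac12I)$ in operator norm. Schur complements are monotone, so $\Omega$ is within $1/8$ of the corresponding submatrix of $\mathrm{diag}(I,\frac12I)$. Adding a candidate therefore gains at least $7/8$. Adding a target gains at most $\frac58+\frac{1/64}{3/8}=\frac23$. Exchanging a target in $A$ for an unused candidate raises $g$ by at least $5/24$.
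\end{proof}

Set $w=1/32$, $\beta=w^2/4$ and $\gamma_0=1+w^2$. The next lemma builds a group of $m$ candidates that loses a constant amount of value when it is split. This lets us spread a gap $\Delta$ over $m$ coordinates without creating a gap as small as $\Delta/m$.

\begin{lemma}\label{lem:cycle}
For every $\gamma\in[\gamma_0,\gamma_0+w^2]$ there are $m\times m$ matrices $\Gamma,\Theta$ as in \eqref{eq:inst}, with $\|\Theta\|^2\le3w^2$, such that
\[
g([m])=\gamma m,\qquad g(B)\le\gamma|B|-\beta^2/4\quad\text{for }\emptyset\ne B\subsetneq[m].
\]
\end{lemma}
\begin{proof}
Let $W$ be the average of the cyclic shift on $[m]$ and its transpose, and let $\Gamma=I-\beta W$. The diagonal entries of $\Gamma^{-1}$ share a common value $\sigma\in[1,1/(1-\beta)]$. Put $q=\gamma/\sigma$. Then $q\ge(1+4\beta)(1-\beta)\ge(1+\beta)^2$, so we can set $\Theta=(qI-\Gamma^2)^{1/2}$. Its squared norm is at most $1+2w^2-(1-\beta)^2\le3w^2$.

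By \eqref{eq:gB}, $g(B)=q\Tr\Gamma_{BB}^{-1}$, which equals $\gamma m$ for $B=[m]$. The entry $(\Gamma_{BB}^{-1})_{ii}=\sum_{k\ge0}\beta^k\big((W_{BB})^k\big)_{ii}$ is a sum of nonnegative weights of closed walks inside $B$, so it is at most $\sigma$. If $B$ is nonempty and proper, some $i\in B$ has a neighbor $j\notin B$. The missing walk $i\to j\to i$ has weight at least $\beta^2/4$, and $q\ge1$.
\end{proof}

We call these $m$ candidates, equipped with their own $m$ targets, a \emph{cycle of level $\gamma$}.

Let $d$ be the power of two with $K/8<d\le K/4$, and let $O$ be an orthogonal $d\times d$ matrix with entries $\pm1/\sqrt d$. A \emph{flat block with bonuses} $\kappa_1,\dots,\kappa_d\in[0,w^2]$ has $d$ candidates and $d$ targets, with $\Gamma=I$ and $\Theta=\mathrm{diag}\big(\sqrt{w^2+\kappa_i}\big)O$. Its candidate $i$ contributes $\gamma_0+\kappa_i$ to \eqref{eq:gB}. Raising $\kappa_i$ from $0$ to $\kappa$ changes each entry in row $i$ of $\Theta$ by at most $C\kappa/\sqrt K$.

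Different blocks are independent unless stated otherwise, and unused coordinates are independent targets. We take the constant in the theorem so small that $\Delta\le\beta^2/8$, that $m\Delta\le1/256$ in part (ii), and that $K/m$ exceeds a large absolute constant. All instances below then fit in $K$ coordinates and satisfy \eqref{eq:inst}.

Each part of the proof uses a finite family of instances with the required gap. Let $N$ be the least integer such that $\Pb_\Sigma(\tau\le N)>1/2$ for every member. If there is no such integer, some member has $\Pb_\Sigma(\tau=\infty)\ge1/2$ and we are done. Otherwise some member has $\Pb_\Sigma(\tau\ge N)\ge1/2$, so it suffices to bound $N$ below by a constant times each term of the theorem. We cut the learner off after $N$ rounds, setting $\hat A=\emptyset$ if it has not stopped. On every member, it then returns a set of gap at most $\epsilon$ with probability at least $0.49$.

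\textbf{Part (i), first term.} Let $\Sigma$ consist of a cycle $A_1$ of level $\gamma_0+\Delta/m$ and a flat block with zero bonuses. Then $g(A_1)=\gamma_0m+\Delta$. By Lemma \ref{lem:cycle}, every other $m$-set of candidates has $g\le\gamma_0m$. With Lemma \ref{lem:target} this gives $\Delta_\Sigma=\Delta$, and we put $\Sigma$ in the family.

Choose $\lfloor d/m\rfloor$ disjoint $m$-sets $T_j$ of flat candidates. Let $\Sigma^j$ give bonus $2\Delta/m$ to the members of $T_j$. Under $\Sigma^j$, the set $A_1$ has gap at least $\Delta>\epsilon$. So the event $\{\hat A=A_1\}$ has probability at least $0.49$ under $\Sigma$ and at most $\delta$ under $\Sigma^j$. By \eqref{eq:dp} and \eqref{eq:chain},
\[
\frac13\log\frac1\delta\le C\,\frac{b\Delta^2}{m^2K}\;\E_\Sigma\sum_t|S_t\cap T_j| .
\]
Sum over $j$ and use $\sum_j|S_t\cap T_j|\le b$. The result is $N\ge c(K/b)^2m\log(1/\delta)/\Delta^2$.

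\textbf{Part (i), second term.} Let $\Sigma_0$ consist of cycles $A_1$ and $A_2$ of levels $\gamma_0+\Delta/m$ and $\gamma_0$. Let $\Y$ be a set of $d$ unused targets. Form $\Sigma_s$ as in Lemma \ref{lem:mix}, with $T=A_2$, with $V$ the union of $A_2$ and its own targets, and with $\eta^2md=3\Delta$.

By \eqref{eq:gB}, the perturbation adds $\eta^2\Tr(\Gamma_{BB}^{-1}(ss^\top)_{BB})$ to $g(B)$ for $B\subseteq A_2$. This is at most $4\Delta$, and it is at least $2\Delta$ for $B=A_2$. Hence, under $\Sigma_s$, we have $g(A_2)\ge\gamma_0m+2\Delta$ and $g(A_1)=\gamma_0m+\Delta$. An $m$-set of candidates that meets both cycles has $g\le\gamma_0m+5\Delta-\beta^2/2\le\gamma_0m+\Delta$. So $A_2$ is optimal and the smallest gap is at least $\Delta$. We put all $\Sigma_s$ in the family.

Under $\Sigma_0$, the set $A_2$ has gap at least $\Delta>\epsilon$. Apply \eqref{eq:dp} to $\{\hat A=A_2\}$, and Lemma \ref{lem:mix} with $r=m$, $P=N$ and $b\le K$:
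\[
\frac13\log\frac1\delta\le C\,\frac{\Delta^2}{mK}\,N(N+m).
\]
Thus $N+m\ge c'\sqrt{mK\log(1/\delta)}/\Delta$ for an absolute $c'>0$. The right side exceeds $2m$ because $K/m$ is large, so $N$ is at least half of it.

\textbf{Part (ii).} We use $d$ candidates with $\Gamma=I$, and plant an $m$-set $T$ among them in one of two ways.
\begin{itemize}
\item[(F)] Use a flat block, with bonus $\Delta$ on $T$ and $0$ elsewhere.
\item[(S)] Fix $d$ targets. For $i\in T$, let row $i$ of $\Theta$ have entries $\pm\sqrt{\Delta/d}$ on these targets. All other entries of $\Theta$ are zero.
\end{itemize}
In both cases an $m$-set $A$ of candidates has gap $\Delta|T\setminus A|$. With Lemma \ref{lem:target}, this shows that $\Delta_\Sigma=\Delta$, and that every set of gap at most $\epsilon\le m\Delta/2$ contains at least half of $T$. The family consists of all these instances. We argue for (F) and (S) in parallel.

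Draw $T$, the signs in case (S), and an element $i$ of $T$ uniformly at random. Then $\Pb(i\in\hat A)\ge0.24$. Fix $T'=T\setminus\{i\}$ and the signs of its rows so that this remains true conditionally. The index $i$ is now uniform over $d'=d-m+1\ge K/16$ candidates. Let $\Pb_0$ be the law of the transcript when only $T'$ is planted. Let $\Pb_i$ be the law when $i$ is planted too, averaged over the signs of row $i$.

Suppose we halt the learner when it is about to observe $i$ for the $(P+1)$th time, where $P\ge0$ is an integer. Then \eqref{eq:chain}, and Lemma \ref{lem:mix} applied to the single row $i$ with $V=\{i\}$, give
\begin{equation}\label{eq:row}
\KL(\Pb_i\|\Pb_0)\le\begin{cases}CPb\Delta^2/K&\text{in case (F)},\\ CP^2b\Delta^2/K^2&\text{in case (S)}.\end{cases}
\end{equation}
We use two values of $P$. Each time we apply \eqref{eq:dp} to the joint law of $i$ and the transcript.

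First take $P=N$, so that the learner is never halted. Averaged over $i$, the event $\{i\in\hat A\}$ has probability at least $0.24$ under $\Pb_i$ and at most $m/d'$ under $\Pb_0$. Both bounds in \eqref{eq:row} are therefore at least $0.24\log(d'/m)-\log2\ge c\log(K/m)$. As $b\le K$,
\[
N\ge c\,\frac{\log(K/m)}{\Delta^2}\qquad\text{and}\qquad N\ge c\,\frac{\sqrt{K\log(K/m)}}\Delta .
\]

Next take $P=\lfloor20Nb/d'\rfloor$. Consider the event that the learner is halted or returns a set containing $i$. Its average probability under $\Pb_i$ is still at least $0.24$. In any run of $N$ rounds, at most $Nb/(P+1)\le d'/20$ coordinates are requested more than $P$ times. So its average probability under $\Pb_0$ is at most $1/20+m/d'\le0.1$. Both bounds in \eqref{eq:row} are therefore at least $2(0.14)^2$. Since $P\le CNb/K$,
\[
N\ge c\Big(\frac Kb\Big)^2\frac1{\Delta^2}\qquad\text{and}\qquad N\ge c\Big(\frac Kb\Big)^2\frac{\sqrt b}\Delta .
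\]
This proves part (ii). \qed

\section{Conclusions}\label{sec:concl}
With full samples, we determined the minimax cost of finding a near-optimal subset up to constants, jointly in $K$, $m$, $\epsilon$ and $\delta$. With $b$ entries per round, we determined it up to logarithmic factors for every fixed $m$, and for general $m$ at high accuracy. Three questions remain. The first is whether the factor $\sqrt m$ in Corollary \ref{cor}(c) can be removed. The second is the exact dependence on $m$ for $\epsilon=0$ at constant confidence. The third is the sharp dependence on $M$ and $\lambda$, which we have treated as constants outside Proposition \ref{prop:full}.

\end{document}
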